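# CONVEX PARTITIONS OF NEARLY MINIMUM IMPURITY FOR POWER LOSSES

Claude

*Autonomous unpublished manuscript*

Let $X$ take finitely many values, let $W$ take values in $\mathbb R^s$, and let $0<p<2$. Measure the impurity of a $k$ way partition of the values of $X$, $k\ge2$, by the least expected loss $|W-a|^p$ attainable with one action $a$ per cell. For $p=2$, some optimal partition has cells that are convex in $E(W|X)$. For $p<2$ we consider cells that are convex in $E(u(W)|X)$, where $u:\mathbb R^s\to\mathbb R^n$ is chosen in advance. We show that for fixed $s,p$ and large $n$, the best $u$ has worst-case ratio $1+\Theta(n^{-1/2-p/s})$ to the minimum impurity, uniformly in $k$. For absolute loss on the line this is $1+\Theta(n^{-3/2})$. In that case we also show that the best unrestricted $n$-dimensional summary of the conditional law has ratio $1+\Theta(n^{-2})$, so conditional means are not the best summaries. The proof also determines the order of the least error with which $\mathbb R^s$, under the metric $|a-b|^{p/2}$, embeds in Euclidean $\mathbb R^n$.

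*Key words and phrases.* Regression trees, partitioning, least absolute deviation, target encoding, quasi-helix, rational approximation.

## 1. Introduction.

Fix an integer $s\ge1$ and a real number $0<p<2$, and write $|\cdot|$ for the Euclidean norm. Let $\mathscr P$ be the set of laws on $\mathbb R^s$ with finite $p$th moment. For $P\in\mathscr P$, put
$$R_P(a)=\int|w-a|^p\,P(dw).$$
A *problem* is a pair $(X,W)$ in which $X$ ranges over a finite set $\mathscr X$ and $W$ has conditional law $P_x\in\mathscr P$ given $X=x$. The impurity of a partition $C:\mathscr X\to\mathscr C=\{1,\dots,k\}$ is
$$\Psi(C)=\sum_{c\in\mathscr C}\ \min_{a\in\mathbb R^s}\ \sum_{x:\,C(x)=c}\Pr(X=x)\,R_{P_x}(a).\tag{1}$$

Burshtein, Della Pietra, Kanevsky and Nádas (1992) considered losses that are affine in a statistic $U\in\mathbb R^n$, apart from a term free of the action. They proved that nothing is then lost by using only partitions whose cells are convex in $Y=E(U|X)$. Their theorem contains the ordering results of Fisher (1958) and Breiman, Friedman, Olshen and Stone (1984), and it covers squared error with $U=W$. We ask how much of it can be kept for (1), and whether a conditional mean remains the right thing to compute.

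A *summary* is any map $T:\mathscr P\to\mathbb R^n$. It is *linear* if $T(P)=\int u\,dP$ for some $u:\mathbb R^s\to\mathbb R^n$, so that $T(P_X)=E(u(W)|X)$. A partition is *$T$-convex* if it has the form $x\mapsto\tilde C(T(P_x))$, where $\tilde C:\mathbb R^n\to\mathscr C$ has convex level sets. Let $\rho_k(T)\in[1,\infty]$ be the least $\rho$ such that, in every problem,
$$\min_{C\ T\text{-convex}}\Psi(C)\le\rho\,\min_C\Psi(C),$$
with $\rho_k(T)=\infty$ if no finite $\rho$ works. Define
$$\varepsilon_{\rm lin}(n,k)=\inf_{T\text{ linear}}\rho_k(T)-1,\qquad \varepsilon_{\rm all}(n,k)=\inf_T\rho_k(T)-1 .$$
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive factors that depend only on $s$ and $p$. For $k\ge2$ and $n\ge n_0(s,p)$ we prove that
$$\varepsilon_{\rm lin}(n,k)\asymp n^{-1/2-p/s},\qquad\text{and}\qquad\varepsilon_{\rm all}(n,k)\asymp n^{-2}\quad\text{if }s=p=1 .$$
For other values of $(s,p)$ we prove $\varepsilon_{\rm all}(n,k)\gtrsim n^{-1-p/s}$, but we do not determine its order.

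The closest work on partitions is that of Yu, Chen, Xu, Bifet and Read (2025), who treat $s=p=1$ and $k=2$. They show that no real-valued summary always yields an optimal split, and that ordering by the median can lose a constant factor. They also give a fast exact algorithm that uses no summary. Our results concern what a fixed summary can represent, and are not bounds on running time.

The upper bound for linear summaries comes from a map $u:\mathbb R^s\to\mathbb R^n$ satisfying
$$\big|\,|u(a)-u(b)|^2-|a-b|^p\,\big|\le\varepsilon\,|a-b|^p\qquad\text{for all }a,b\in\mathbb R^s.\tag{2}$$
Such maps have their own literature. In Hilbert space one can take $\varepsilon=0$ [Schoenberg (1938)], and Assouad (1983) obtained some $\varepsilon<1$ in finite dimension. For $s=p=1$ they are the quasi-helices of Kahane (1981), and the bound usually quoted from that work is $\varepsilon=O(1/n)$. For $s=1$ and general $p$, Talagrand (1992) obtained $\varepsilon=O(n^{-p/2})$. Bartal, Recht and Schulman (2011) and Gottlieb and Krauthgamer (2015) treat doubling subsets of Euclidean space, with dimension bounds at least quadratic in $1/\varepsilon$. We obtain $\varepsilon\lesssim n^{-1/2-p/s}$ and show that this order is the best possible.

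Section 2 contains the results on partitions. Section 3 shows that the same rate governs the approximation of the loss by a linear one, and Section 4 gives examples. The two constructions behind the upper bounds are in the appendices.

## 2. Results.

**THEOREM 1.** *For all $n\ge1$ and $k\ge2$,*
$$\varepsilon_{\rm lin}(n,k)\gtrsim n^{-1/2-p/s}.$$
*This holds even if only finitely supported laws are admitted and $u$ is an arbitrary function. Conversely, for each $n\ge n_0(s,p)$ there is a linear summary $T$ with $\rho_k(T)-1\lesssim n^{-1/2-p/s}$ for all $k$.*

PROOF. *The upper bound.* Proposition 1 of Appendix A gives a map $u$ satisfying (2) with $\varepsilon\lesssim n^{-1/2-p/s}$. Take $n$ so large that $\varepsilon\le1/2$. By (2), $u$ is continuous and square integrable under every $P\in\mathscr P$. The loss $L(a,w)=|u(w)-u(a)|^2$ satisfies
$$L(a,w)=\mu(a)+\lambda(a)\cdot u(w)+L_1(w),\qquad \big|L(a,w)-|w-a|^p\big|\le\varepsilon|w-a|^p,\tag{3}$$
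for suitable $\mu,\lambda,L_1$.

Given $C$, let $a_1,\dots,a_k$ attain the minima in (1). Let $\tilde C(y)$ be the first $c$ that minimizes $\mu(a_c)+\lambda(a_c)\cdot y$. Its level sets are convex. With $Y=E(u(W)|X)$,
$$(1-\varepsilon)\Psi(\tilde C(Y))\le EL(a_{\tilde C(Y)},W)\le EL(a_{C(X)},W)\le(1+\varepsilon)\Psi(C),\tag{4}$$
where the middle step follows by conditioning on $X$. The ratio is therefore at most $1+4\varepsilon$.

*Test laws.* Fix an integer $q$ with $2q>s+p$, and a unit vector $e\in\mathbb R^s$. Let $Z+q$ be binomial with parameters $2q$ and $1/2$. Let $A$ be the law of $Ze$ given that $Z$ is even, and $B$ its law given that $Z$ is odd. Both laws are symmetric.

The even function $g=R_B-R_A$ is a constant multiple of the central difference of order $2q$ of $|\cdot|^p$ in the direction $e$. Hence
$$|g(a)|\lesssim|a|^{p-2q}\qquad\text{for }|a|\ge2q.$$
For real $l$ we have $|l|^p=\kappa_p\int_0^\infty(1-\cos lv)v^{-1-p}dv$ with $\kappa_p>0$. The two conditional characteristic functions of $Z$ differ by $2\sin^{2q}(v/2)$, so
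$$\gamma:=g(0)=2\kappa_p\int_0^\infty\sin^{2q}(v/2)\,v^{-1-p}\,dv>0 .$$
Since $2q-p>s$, we can fix $K=K(s,p)$ such that $\sum_{m\in\mathbb Z^s\setminus\{0\}}|g(Km)|\le\gamma/4$.

Given $r\ge1$, choose distinct points $t_1,\dots,t_r$ in $K\{1,\dots,\lceil r^{1/s}\rceil\}^s$. Let $Q_j^+$ be the equal mixture of $A$ translated by $t_j$ and $B$ translated by $-t_j$. Let $Q_j^-$ be its reflection in the origin. For $z\in\mathbb R^r$ with $\|z\|_1=1$, define the *test law*
$$Q_z=\sum_{j:\,z_j>0}z_jQ_j^++\sum_{j:\,z_j<0}|z_j|Q_j^- .$$
Direct substitution gives
$$R_{Q_z}(-t_i)-R_{Q_z}(t_i)=(Mz)_i,\qquad M_{ij}=\tfrac12\{g(t_i-t_j)-g(t_i+t_j)\}.\tag{5}$$
The matrix $M$ is symmetric. By the choice of $K$,
$$\text{every row of }M-(\gamma/2)I\text{ has }\ell_1\text{ norm at most }\gamma/4.\tag{6}$$
In particular, all eigenvalues of $M$ are at least $\gamma/4$. All the risks $R_{Q_z}(\pm t_i)$ are bounded by a number $b_r\lesssim r^{p/s}$.

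*Fixing the actions.* Let $T$ be any summary with $\rho=\rho_k(T)<\infty$. Fix an index $i$ and a nonempty finite set $\mathscr Z$ of vectors $z$ as above. Say that $\tilde C$ is *right* on $z$ if $\tilde C(T(Q_z))=1$ and $(Mz)_i\ge0$, or if $\tilde C(T(Q_z))=2$ and $(Mz)_i\le0$. Otherwise it is *wrong* on $z$. We claim that some $\tilde C$ with convex level sets satisfies
$$\frac1{|\mathscr Z|}\sum_{z\in\mathscr Z:\ \tilde C\text{ wrong on }z}|(Mz)_i|\le(\rho-1)\,b_r.\tag{7}$$

Put $a_1=t_i$ and $a_2=-t_i$. Choose distinct $a_3,\dots,a_k$ so far away that every test law has greater risk at each of them than at $a_1$ and at $a_2$. Consider the problem whose conditional laws are the point masses at $a_1,\dots,a_k$, each with weight $1$, and the laws $Q_z$, $z\in\mathscr Z$, each with weight $\eta$. Normalizing these weights does not affect ratios. The minimum impurity is at most $\eta\sum_z\min_cR_{Q_z}(a_c)$.

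There are finitely many partitions, so a single $T$-convex partition is within the factor $\rho$ of the minimum along a sequence $\eta\to0$. It must separate the $k$ point masses, since otherwise its impurity would stay bounded away from zero. Label it so that the mass at $a_c$ lies in cell $c$, and let $c(z)$ be the label of $Q_z$.

A best action $a$ for cell $c$ has $|a-a_c|^p=O(\eta)$, and so tends to $a_c$. Dividing the impurities by $\eta$ and passing to the limit gives
$$\sum_zR_{Q_z}(a_{c(z)})\le\rho\sum_z\min_cR_{Q_z}(a_c).$$
By (5), a wrong label costs at least $|(Mz)_i|$ more than the best label. This proves (7).

*The lower bound.* Let $T$ be linear and take $r=2n$. Let $\Pi$ be the orthogonal projection onto
$$\mathscr N=\Big\{z\in\mathbb R^r:\ \sum_jz_j\big(T(Q_j^+)-T(Q_j^-)\big)=0\Big\}.$$
This space has dimension at least $n$, so $\operatorname{tr}(M\Pi)\ge\gamma n/4$. Hence $(M\Pi)_{ii}\ge\gamma/8$ for some $i$.

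The $i$th column of $\Pi$ has Euclidean norm at most $1$, and therefore $\ell_1$ norm at most $\sqrt r$. Normalizing it gives $z\in\mathscr N$ with
$$\|z\|_1=1,\qquad (Mz)_i\ge\frac{\gamma}{8\sqrt r}.$$
By linearity $T(Q_z)=T(Q_{-z})$, so every $\tilde C$ is wrong on $z$ or on $-z$. Now (7) with $\mathscr Z=\{z,-z\}$ yields
$$\rho-1\ge\frac{\gamma}{16\sqrt r\,b_r}\gtrsim n^{-1/2-p/s}.$$
Only finitely supported laws were used. □

Linearity entered the lower bound only through the equality $T(Q_z)=T(Q_{-z})$. The next theorem shows that the bound fails without it.

**THEOREM 2.** *For all $n\ge1$ and $k\ge2$,*
$$\varepsilon_{\rm all}(n,k)\gtrsim n^{-1-p/s}.$$
*If $s=p=1$, then for each sufficiently large $n$ there is a summary $T$ with $\rho_k(T)-1\lesssim n^{-2}$ for all $k$.*

PROOF. *The lower bound.* We count sign patterns, in the manner of Alon, Frankl and Rödl (1985). Let $\rho=\rho_k(T)<\infty$. Take $r=48n$ and $\mathscr Z=\{\sigma/r:\sigma\in\{-1,1\}^r\}$. By (6),
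$$\sigma_i(M\sigma/r)_i\ge\gamma/(4r)\qquad\text{for all }\sigma\text{ and }i.$$

For each $i$, let $\tilde C_i$ satisfy (7). Among the finitely many points $y_\sigma=T(Q_{\sigma/r})$, those labeled $1$ and those labeled $2$ by $\tilde C_i$ have disjoint convex hulls. Choose an affine function $F_i$ that is positive on the former, negative on the latter, and nonzero at every $y_\sigma$. If $\operatorname{sign}F_i(y_\sigma)\ne\sigma_i$, then $\tilde C_i$ is wrong on $\sigma/r$.

The $r$ affine functions $F_i$ on $\mathbb R^n$ produce at most $\sum_{j\le n}\binom rj\le(48e)^n$ strict sign vectors. By Hoeffding's inequality, the fraction of $\sigma$ within Hamming distance $r/4$ of a given sign vector is at most $e^{-r/8}=e^{-6n}$. Since $(48e^{-5})^n<1/2$, at least half of the $\sigma$ satisfy $\operatorname{sign}F_i(y_\sigma)\neq\sigma_i$ for more than $r/4$ indices $i$.

Thus some $\tilde C_i$ is wrong on at least one eighth of $\mathscr Z$. By (7),
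$$\rho-1\ge\frac{\gamma}{32\,r\,b_r}\gtrsim n^{-1-p/s}.$$

*The upper bound.* Let $s=p=1$ and $0<\varepsilon\le1/2$. Proposition 3 of Appendix B assigns to each $P$ a rational function $\zeta_P=F_P/G_P$. The polynomials $F_P,G_P$ have degree at most $N\lesssim\varepsilon^{-1/2}$, and we may take $G_P>0$ on $[0,\infty)$. Let $T(P)$ list their $2N+2$ coefficients.

Given a partition $C$, choose a best action for each cell, and let $a_1<\dots<a_l$, $l\le k$, be the distinct actions chosen. In the space of coefficient vectors define the half-spaces
$$H_j=\Big\{(F,G):\ F(a_{j+1}-a_j)\le\tfrac12(a_j+a_{j+1})\,G(a_{j+1}-a_j)\Big\},\qquad j<l,$$
and let $H_l$ be the whole space. Let $\tilde C(y)$ be the first $j$ with $y\in H_j$. Its level sets are convex.

Suppose $\tilde C(T(P))=j$. If $j<l$, then $T(P)\in H_j$, and Proposition 3(i) compares $a_j$ with every larger action. If $j>1$, then $T(P)\notin H_{j-1}$, and Proposition 3(ii) compares $a_j$ with every smaller action. Therefore
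$$R_P(a_j)\le(1+7\varepsilon)\min_iR_P(a_i).$$
Averaging over $x$ gives $\rho_k(T)\le1+7\varepsilon$. Finally, take $\varepsilon$ to be a sufficiently large constant multiple of $n^{-2}$, so that $2N+2\le n$, and pad $T$ with zeros. □

In particular, for $0<p<2$ no summary of finite dimension has ratio $1$. In both theorems one summary serves all $k$ in the upper bound, while the lower bound holds for each $k\ge2$ separately.

## 3. Characterization by linear losses.

The rate in Theorem 1 is also the distance from $|w-a|^p$ to the class of losses considered by Burshtein, Della Pietra, Kanevsky and Nádas (1992). Let $\varepsilon_{\rm loss}(n)$ be the infimum of the $\varepsilon$ for which (3) holds for all $a,w$, with some $u:\mathbb R^s\to\mathbb R^n$ and some $\mu,\lambda,L_1$. Let $\varepsilon_{\rm emb}(n)$ be the infimum of the $\varepsilon$ for which some $u:\mathbb R^s\to\mathbb R^n$ satisfies (2).

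**THEOREM 3.** *For all $n\ge1$,*
$$\varepsilon_{\rm loss}(n)\asymp\varepsilon_{\rm emb}(n)\asymp n^{-1/2-p/s}.$$

PROOF. Since (2) implies (3), Proposition 1 gives $\varepsilon_{\rm loss}(n)\le\varepsilon_{\rm emb}(n)\lesssim n^{-1/2-p/s}$. Suppose (3) holds with $\varepsilon\le1/2$. Then (4) gives ratio at most $1+4\varepsilon$ on finitely supported laws, and Theorem 1 forces $\varepsilon\gtrsim n^{-1/2-p/s}$. For $\varepsilon>1/2$ this inequality is trivial. □

Thus, up to constant factors in the error, no linear loss approximates $|w-a|^p$ better than a squared Euclidean distance does.

## 4. Examples.

*Least absolute deviation.* Let $s=p=1$, so that each cell predicts its median. As $\varepsilon\to0$, the number of coordinates needed for ratio $1+\varepsilon$ is of order $\varepsilon^{-2/3}$ for conditional means, and of order $\varepsilon^{-1/2}$ for arbitrary summaries. The first lower bound covers any fixed list of moments, bin frequencies or kernel features. The second also covers lists of quantiles.

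*Multidimensional regression.* Let $p=1$ with $s$ arbitrary, so that each cell predicts its spatial median. The number of conditional means needed is of order $\varepsilon^{-2s/(s+2)}$. By the proof of Theorem 1, the cells may be taken to be the Voronoi cells of $k$ points $u(a_1),\dots,u(a_k)$.

*Quasi-helices.* Let $s=1$ and $0<\alpha<1$. By Theorem 3, the least distortion of an embedding of $(\mathbb R,|a-b|^\alpha)$ in Euclidean $\mathbb R^n$ is $1+\Theta(n^{-2\alpha-1/2})$ as $n\to\infty$. The bound of Talagrand (1992) is $1+O(n^{-\alpha})$.

## APPENDIX A

Here we construct the map in (2). We expand $|a-b|^p$ exactly as a sum of squares indexed by scale and position, using a frame of the kind introduced by Frazier and Jawerth (1985). We then attach a unit vector of $\mathbb R^n$ to each index. Nearby indices receive orthogonal vectors, and more distant ones receive nearly orthogonal vectors.

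Sums of bumps over all scales go back to Assouad (1983); see also Naor and Neiman (2012). The gain of a factor $n^{-1/2}$ is familiar from the theory of widths [Kashin (1977)]. Following an idea of Gluskin (1989), we avoid a logarithmic loss by using the inequality of Šidák (1967): for centered jointly Gaussian variables,
$$\Pr(|Z_j|\le\lambda_j\text{ for all }j)\ge\prod_j\Pr(|Z_j|\le\lambda_j).$$

**PROPOSITION 1.** *For every $n\ge1$ there is a map $u:\mathbb R^s\to\mathbb R^n$ satisfying (2) with $\varepsilon\lesssim n^{-1/2-p/s}$.*

PROOF. Put $\alpha=p/2$ and $\delta=\frac12\min(\alpha,1-\alpha)$. Then $p\delta<\min(\alpha,1-\alpha)$.

*Step 1. An exact expansion.* Choose a smooth real radial function $\chi$, supported in $\{1/2\le|\xi|\le2\}$, with $\sum_{j\in\mathbb Z}\chi(2^j\xi)^2=1$ for $\xi\ne0$. For a constant $\kappa>0$ to be fixed, let
$$\psi(x)=\kappa\int\chi(\xi)\,|\xi|^{-(s+p)/2}e^{i\xi\cdot x}\,d\xi.$$
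This is a real Schwartz function. For $I=(j,m)\in\mathbb Z\times\mathbb Z^s$, write $h_I=2^j$ and $x_I=2^jm$, and set
$$f_I(a,b)=h_I^\alpha\Big\{\psi\Big(\frac{a-x_I}{h_I}\Big)-\psi\Big(\frac{b-x_I}{h_I}\Big)\Big\}.$$
Parseval's identity on $[-\pi,\pi]^s$, followed by a dilation, gives
$$\sum_{I:\,h_I=2^j}f_I(a,b)^2=\kappa^2(2\pi)^s\int\chi(2^j\xi)^2\,|\xi|^{-s-p}\,|e^{i\xi\cdot(a-b)}-1|^2\,d\xi .$$
Summing over $j$ removes $\chi$. The resulting integral converges because $0<p<2$. It is radial and homogeneous of degree $p$ in $a-b$. We can therefore fix $\kappa$ so that
$$\sum_If_I(a,b)^2=|a-b|^p.\tag{8}$$

Fix $a\ne b$, put $D=|a-b|$, and abbreviate $f_I=f_I(a,b)$. Define
$$\omega_I=1+\frac{\min(|a-x_I|,|b-x_I|)}{h_I},\qquad\theta(v)=\min(v^\alpha,v^{\alpha-1}).$$
Then $|f_I|\lesssim D^\alpha\theta(h_I/D)\,\omega_I^{-s-3}$. For $h_I\le D$ this follows from the decay of $\psi$. For $h_I>D$ it follows from the mean value theorem and the decay of $\nabla\psi$. Summing over one scale $h$ gives
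$$\sum_{I:\,h_I=h}\omega_I^2\,|f_I|\lesssim D^\alpha\,\theta(h/D).\tag{9}$$
In particular, $\sum_I|f_I|<\infty$.

*Step 2. Separation of indices.* For $h_I\le h_J$, define
$$d(I,J)=d(J,I)=\Big(1+\frac{|x_I-x_J|}{h_J}\Big)\Big(\frac{h_J}{h_I}\Big)^\delta .$$
Given $I$ and an integer $l\ge0$, at most $(2t\,2^{-l\delta})^s$ indices $J$ have $h_J=2^lh_I$ and $d(I,J)\le t$. With $K_0=2^s/(1-2^{-s\delta})$, it follows that
$$\#\{J:\ h_J\ge h_I,\ d(I,J)\le t\}\le K_0t^s\qquad(t>0).\tag{10}$$

We next show that
$$\sum_{I,J:\ d(I,J)>t}|f_I|\,|f_J|\lesssim D^p\,t^{-p}\qquad(t>0).\tag{11}$$
By symmetry it suffices to consider $h_I=yD\le h_J=vD$, where $y$ and $v$ run through a geometric progression of ratio $2$. The triangle inequality gives
$$d(I,J)\le\omega_I\omega_J\,\Gamma,\qquad \Gamma=(1+1/v)(v/y)^\delta.$$
So the indicator of $d(I,J)>t$ is at most $\omega_I^2\omega_J^2\min(1,\Gamma^2/t^2)$. By (9), these two scales contribute at most a constant times
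$$D^p\,\theta(y)\,\theta(v)\min(1,\Gamma^2/t^2).$$

Suppose first that $v\le1$, and write $y=2^{-l}v$. Then $\theta(y)\theta(v)=2^{-l\alpha}v^p$ and $\Gamma\le2^{1+l\delta}/v$. Since $0<p<2$,
$$\sum_vv^p\min\Big\{1,\Big(\frac{2^{1+l\delta}}{tv}\Big)^2\Big\}\lesssim2^{lp\delta}\,t^{-p}.$$
The remaining sum over $l\ge0$ converges because $p\delta<\alpha$.

For $v>1$, use $\min(1,\Gamma^2/t^2)\le(\Gamma/t)^p\le2^p(v/y)^{p\delta}t^{-p}$. The series $\sum_y\theta(y)y^{-p\delta}$ and $\sum_v\theta(v)v^{p\delta}$ are bounded independently of $D$, because $p\delta<\min(\alpha,1-\alpha)$. This proves (11).

*Step 3. The vectors.* Define $\Lambda>0$ by $K_0\Lambda^s=n/2$. We find unit vectors $e_I\in\mathbb R^n$ such that, for $I\ne J$,
$$\begin{aligned}e_I\cdot e_J&=0&&\text{if }d(I,J)\le\Lambda,\\ |e_I\cdot e_J|&\le K_1n^{-1/2}\sqrt{\log(2d(I,J)/\Lambda)}&&\text{if }d(I,J)>\Lambda,\end{aligned}\tag{12}$$
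where $K_1$ depends only on $s$. These are closed conditions on a compact product of spheres, so it suffices to satisfy them on each finite set of indices. Order such a set by nonincreasing scale and choose the vectors in turn.

When $I$ is reached, (10) shows that at most $n/2$ earlier indices $J$ have $d(I,J)\le\Lambda$. Let $G$ be a standard Gaussian vector in the orthogonal complement of their vectors. This space has dimension $n'\ge n/2$. For every other earlier $J$, put
$$\pi_J=(2d(I,J)/\Lambda)^{-s-1}\le\tfrac14,\qquad\lambda_J=\sqrt{2\log(1/\pi_J)}.$$
Since $G\cdot e_J$ has variance at most $1$, we have $\Pr(|G\cdot e_J|>\lambda_J)\le\pi_J$. Grouping the $J$ according to $2^{l-1}\Lambda<d(I,J)\le2^l\Lambda$ and using (10) gives
$$\sum_J\pi_J\le\sum_{l\ge1}K_0(2^l\Lambda)^s\,2^{-l(s+1)}=n/2.$$
By Šidák's inequality, all the bounds $|G\cdot e_J|\le\lambda_J$ hold together with probability at least $\prod_J(1-\pi_J)\ge e^{-n}$.

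On the other hand, the chi-square bound $\Pr(|G|\le\tau\sqrt{n'})\le(\tau\sqrt e)^{n'}$, valid for $0<\tau<1$, gives
$$\Pr(|G|\le e^{-3}\sqrt{n'})\le e^{-5n'/2}<e^{-n}.$$
Some outcome therefore satisfies all the bounds and has $|G|>e^{-3}\sqrt{n/2}$. Taking $e_I=G/|G|$ gives (12).

*Step 4. The map.* Put $u(w)=\sum_If_I(w,0)\,e_I$. The series converges absolutely by (9), and $u(a)-u(b)=\sum_If_I(a,b)e_I$. By (8), (12) and (11),
$$\begin{aligned}\big|\,|u(a)-u(b)|^2-D^p\,\big|&\le\sum_{I\ne J}|f_I|\,|f_J|\,|e_I\cdot e_J|\\&\lesssim n^{-1/2}\sum_{l\ge0}\sqrt{l+2}\ D^p\,(2^l\Lambda)^{-p}\lesssim n^{-1/2}\Lambda^{-p}D^p.\end{aligned}$$
Since $\Lambda\asymp n^{1/s}$, this is the required bound. □

## APPENDIX B

Here $s=p=1$, and all implied constants are absolute. The degree of a rational function is the larger of the degrees of its numerator and denominator. It is subadditive under sums and products. We use two published results.

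1. [Newman (1964).] For $N\ge5$, some rational function of degree at most $N$ is within $3e^{-\sqrt N}$ of $|x|$ on $[-1,1]$.
2. [Popov (1977); see also Petrushev and Popov (1987), Chapter 5.] If $g$ is absolutely continuous on $[0,1]$ and $g'$ has total variation at most $V$, then for $N\ge1$ some rational function of degree at most $N$ is within $O(V/N^2)$ of $g$ on $[0,1]$.

We need a version of the second result in which the accuracy varies from one interval to another. Joining local approximants by means of Newman's theorem is a standard device of this subject.

**PROPOSITION 2.** *Let $f$ be $25$-Lipschitz on $[0,1]$. Divide $[0,1]$ into intervals $I_1,\dots,I_m$, and suppose that $f'$ has variation $V_l\le25$ in the interior of $I_l$. Let $0<\eta\le1/2$ and $\eta\le\eta_l\le1$. Then there is a rational function $r$ with $|f-r|\le\eta_l$ on each $I_l$, and*
$$\deg r\lesssim\sum_l\sqrt{V_l/\eta_l}+m\log^2(m/\eta).$$

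PROOF. It suffices to obtain error $O(\eta_l)$, since we can then divide $\eta$ and all the $\eta_l$ by a constant.

Let $f_0$ interpolate $f$ linearly between the endpoints of the intervals. It is an affine function plus fewer than $m$ bounded multiples of translates of $|x|$. Newman's theorem gives a rational $r_0$ within $\eta$ of $f_0$, of degree $O(m\log^2(m/\eta))$.

Put $g_l=(f-f_0)1_{I_l}$. This function is $V_l$-Lipschitz, and its derivative has variation at most $3V_l$. Popov's theorem gives a rational $r_l$ within $\eta_l$ of $g_l$ on $[0,1]$, of degree $O(1+\sqrt{V_l/\eta_l})$. In particular, $|r_l|\le26$ there.

Let $\vartheta_l(x)=\min\{1,\operatorname{dist}(x,\mathbb R\setminus I_l)/\eta\}$. Then $\vartheta_lr_l-g_l$ vanishes off $I_l$ and has absolute value at most $\eta_l+25\eta$ on $I_l$. The function $\vartheta_l$ is piecewise linear, with at most four corners and slopes bounded by $1/\eta$. Newman's theorem gives a rational $\tilde\vartheta_l$ within $\eta/m$ of it on $[0,1]$, of degree $O(\log^2(m/\eta))$. Now take $r=r_0+\sum_l\tilde\vartheta_lr_l$. □

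We apply this to the midpoint of a sublevel set of $R_P$, regarded as a function of the length of that set. Yu, Chen, Xu, Bifet and Read (2025) use a related map, from one endpoint of such a set to the other, in their algorithm.

**PROPOSITION 3.** *Let $0<\varepsilon\le1/2$ and $P\in\mathscr P$. There is a rational function $\zeta$ of degree $O(\varepsilon^{-1/2})$, with no pole in $[0,\infty)$, such that for all $a<b$:*

(i) *if $\zeta(b-a)\le(a+b)/2$, then $R_P(a)\le(1+7\varepsilon)R_P(b')$ for all $b'\ge b$;*

(ii) *if $\zeta(b-a)\ge(a+b)/2$, then $R_P(b)\le(1+7\varepsilon)R_P(a')$ for all $a'\le a$.*

PROOF. If $P$ is a point mass, let $\zeta$ be constant and equal to its location. Otherwise, after a change of location and scale, we may assume that $0$ is a median and that $R_P(0)=1$.

*Step 1. Discretizing the levels.* Put $\alpha_0=\beta_0=0$. For $i\ge1$, let $\alpha_i<0<\beta_i$ be the two points where $R_P=1+i\varepsilon$. Let $R$ interpolate $R_P$ linearly between these points. Then $R$ is convex and $1$-Lipschitz, and
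$$R_P\le R\le(1+\varepsilon)R_P,\qquad\max(1,|a|-1)\le R(a)\le1+|a|.\tag{13}$$
Let $-\sigma_i$ be the slope of $R$ on $[\alpha_i,\alpha_{i-1}]$, and let $\tau_i$ be its slope on $[\beta_{i-1},\beta_i]$. Both sequences $\sigma_i,\tau_i$ are nondecreasing. They lie in $[\varepsilon/3,1]$, since $|\alpha_1|,\beta_1\le3$. Put $S_i=\sigma_i+\tau_i$ and $t_i=\beta_i-\alpha_i$.

For each $t\ge0$ there is a unique interval $[\alpha(t),\beta(t)]$ of length $t$ that contains $0$ and has equal values of $R$ at its ends. Call this value $\lambda(t)$, and call the midpoint $z(t)$. By (13), both $|\alpha(t)|$ and $\beta(t)$ are within $1$ of $\lambda(t)$. Hence
$$|z(t)|\le1,\qquad1+t\le5\lambda(t),\qquad t\le2+2\min\{|\alpha(t)|,\beta(t)\}.\tag{14}$$
On the *band* $[t_{i-1},t_i]$, the function $z$ is affine with slope $\sigma_i/S_i-1/2$. The jump of $z'$ at $t_i$ is therefore at most $(S_{i+1}-S_i)/S_{i+1}$ in absolute value.

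We need two more estimates:
$$S_i\le1\ \Longrightarrow\ t_i\le10,\qquad\qquad\sum_{i\ge1}(1+t_i)(S_{i+1}-S_i)\le14.\tag{15}$$
For the first, suppose by symmetry that $\tau_i\le1/2$. Then $\beta_i-1\le R(\beta_i)\le1+\beta_i/2$, so $\beta_i\le4$, and (14) gives $t_i\le10$. For the second, summation by parts and (13) give
$$\sum_{i=1}^{N-1}\beta_i(\tau_{i+1}-\tau_i)=\tau_N\beta_N-R(\beta_N)+1\le2.$$
Since $1+t_i\le3+2\beta_i$, we get $\sum_i(1+t_i)(\tau_{i+1}-\tau_i)\le7$. The same bound holds for $\sigma_i$.

*Step 2. Approximating the midpoint.* Put $x=t/(1+t)$ and $f(x)=z(t)/(1+t)$, with $f(1)=0$. We identify sets of values of $t$ with their images in $[0,1]$. The function $f$ is continuous and is affine on each band, with $f'(x)=(1+t)z'(t)-z(t)$. The jump of $f'$ at $t_i$ is $1+t_i$ times that of $z'$.

For $j\ge0$, let $\mathscr G_j$ be the union of the bands with $2^{-j}<S_i\le2^{1-j}$. This set is an interval, and it is empty unless $2^j\le3/\varepsilon$. By (15), $\mathscr G_0$ contains $[10,\infty)$, and the variation of $f'$ inside $\mathscr G_0$ is at most $14$. For $j\ge1$ we have $\mathscr G_j\subset[0,10]$, and the variation of $f'$ inside it is at most $11\cdot2^j\cdot2^{-j}=11$. Also $|f'|\le13/2$ for $t\le10$, so $|f'|\le25$ everywhere.

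Split each nonempty $\mathscr G_j$, $j\ge1$, into its last band and a possibly empty *remainder*. Apply Proposition 2 with tolerance $2^j\varepsilon/22$ on the remainder of $\mathscr G_j$, and with tolerance $\eta=\varepsilon/22$ on $\mathscr G_0$ and on the last bands. On a last band the variation of $f'$ is zero. We obtain a rational function $r$ with
$$\deg r\lesssim\sum_{j\ge0}(2^j\varepsilon)^{-1/2}+\log^3(1/\varepsilon)\lesssim\varepsilon^{-1/2}.$$
Put $\zeta(t)=(1+t)\,r(t/(1+t))$. It has degree at most $1+\deg r$ and no pole in $[0,\infty)$.

*Step 3. The effect of the error.* Fix $t>0$. Write $\alpha,\beta,\lambda$ for their values at $t$, and put $\Delta=|\zeta(t)-z(t)|$. We claim that
$$|R(v)-\lambda|\le\varepsilon\lambda\qquad\text{whenever }v\text{ is within }\Delta\text{ of }\alpha\text{ or of }\beta.\tag{16}$$
If $t$ lies in $\mathscr G_0$ or in a last band, then $\Delta\le(1+t)\varepsilon/22\le\varepsilon\lambda$ by (14). The claim follows because $R$ is $1$-Lipschitz.

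Otherwise $t\in[t_{i-1},t_i]$, where this band and the next both lie in $\mathscr G_j$ for some $j\ge1$. Then $\Delta\le2^{j-1}\varepsilon$. On $[\alpha_{i+1},\beta_{i+1}]$ the slopes of $R$ are at most $2^{1-j}$ in absolute value. Consequently $\beta_{i+1}-\beta_i$ and $\alpha_i-\alpha_{i+1}$ are both at least $2^{j-1}\varepsilon\ge\Delta$. The points $v$ in (16) thus lie in $[\alpha_{i+1},\beta_{i+1}]$, and
$$|R(v)-\lambda|\le2^{1-j}\Delta\le\varepsilon\le\varepsilon\lambda.$$
This proves (16).

Now let $t=b-a$ and suppose that $\zeta(t)\le(a+b)/2$. Then $a\ge\alpha-\Delta$, and every $b'\ge b$ satisfies $b'\ge\beta-\Delta$. If $a\ge0$, then $R(a)\le R(b')$ by monotonicity. If $a<0$, then (16) and the monotonicity of $R$ on each side of $0$ give
$$R(a)\le(1+\varepsilon)\lambda,\qquad R(b')\ge(1-\varepsilon)\lambda.$$
In either case, by (13),
$$R_P(a)\le\frac{(1+\varepsilon)^2}{1-\varepsilon}\,R_P(b')\le(1+7\varepsilon)R_P(b').$$
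This proves (i), and (ii) is symmetric. □
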